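# Exact Effective Sparsity of One-Group Shrinkage Priors in the Normal Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-group shrinkage prior never produces a zero, yet it is used in place of a two-groups prior with a small proportion $p$ of non-zero means. We ask for the smallest $p$ at which some two-groups prior generates data indistinguishable from those of a given one-group prior. For tail robust priors with index $0<a<1$, we determine this proportion up to a factor $1+o(1)$. For the horseshoe with global parameter $\tau=n^{-\beta}$ and $N=|\log(n\tau^2)|$, it equals $\tau\sqrt{\gamma N/(2\pi)}$ when $\beta<1/2$ and $\tau\sqrt{8/(\pi^3\gamma N)}$ when $\beta>1/2$. The constant $\gamma=\gamma(\beta)$ is the same for all these priors. It comes from a planar obstacle problem and rises from $1$ to $2$, taking the value $4/\pi$ at $\beta=1/2$. The same threshold governs estimation. Above it, the one-group posterior mean is a two-groups Bayes estimator up to a total squared error of $o(1)$. Below it, its excess Bayes risk diverges for every slab. For $a>1$ the threshold can be larger by a power of $n$.

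**Keywords:** effective sparsity, one-group shrinkage priors, two-groups model, horseshoe prior, Bayes Oracle, sharp threshold.

## 1 Introduction

Consider the normal means model
$$X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,$$
with independent standard normal errors. A sparse mean vector is usually described in one of two ways. It may be assumed to lie in $\ell_0[q]$, the set of vectors with at most $q$ non-zero entries. Or its entries may be drawn independently from a two-groups prior
$$Q=(1-p)\delta_{\{0\}}+pF. \tag{1}$$
For computation, (1) is often replaced by a one-group prior
$$\theta_i\mid\lambda_i\sim N(0,\lambda_i^2\tau^2),\qquad \pi_1(\lambda_i^2)=K(\lambda_i^2)^{-a-1}L(\lambda_i^2). \tag{2}$$
The horseshoe of Carvalho et al. (2010) is the best known example.

The evidence for this replacement comes from risk calculations. Building on Datta and Ghosh (2013) and van der Pas et al. (2014), Ghosh and Chakrabarti (2017) proved two exact results for horseshoe-type priors, those with $a=1/2$. With $\tau=q/n$ or $\tau=(q/n)\sqrt{\log(n/q)}$, the posterior mean is asymptotically minimax over $\ell_0[q]$. With $\tau$ proportional to $p$, the induced tests asymptotically attain the risk of the two-groups Bayes Oracle. Song (2020), Paul et al. (2025), Banerjee et al. (2026) and Han (2026) have since obtained sharp or higher-order results for several losses.

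These results encourage reading $\tau$ as a proportion of signals. But they compare the risks of procedures, and first-order risk cannot even separate the two choices of $\tau$ above. They do not say which two-groups model a one-group prior stands for. We therefore ask:

*What is the smallest $p$ for which some prior (1) cannot be told from the prior (2) on the basis of $X_1,\dots,X_n$?*

We call this proportion the *effective sparsity*. It needs no loss function, no cut-off for "small" means and no convention about the slab $F$. To our knowledge the question has not been considered before.

Our first result answers it, with the exact constant, for $0<a<1$. The effective sparsity has order $\tau^{2a}(\log n)^{a}$ when $\tau^{2a}$ is polynomially larger than $n^{-1/2}$, and order $\tau^{2a}(\log n)^{-a}$ when it is polynomially smaller. Thus the identification $p\asymp\tau$ for the horseshoe fails on both sides of $n^{-1/2}$, in opposite directions. Our second main result shows that the same proportion is the smallest at which the one-group estimator comes within $o(1)$ of the total risk of a two-groups Bayes Oracle.

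Section 2 introduces the priors and the constant $\gamma$. Section 3 compares the two models and Section 4 compares their Bayes estimators. Section 5 is a discussion, and Section 6 contains the proofs.

## 2 The Class of Priors and a Universal Constant

Let $G_\tau$ be the law of $\theta_i$ under (2). We use the condition of Ghosh and Chakrabarti (2017), which covers the three parameter beta, generalized double Pareto and inverse-gamma families.

**Assumption 1.** $L$ is bounded and $L(t)\to L_\infty\in(0,\infty)$ as $t\to\infty$.

The prior enters our results only through $a$ and
$$w=\frac{KL_\infty2^a\Gamma(a+\frac12)}{a\sqrt\pi}\,\tau^{2a},$$
which is asymptotically the prior probability that $|\theta_i|>1$. For the horseshoe, $w=(2/\pi)^{3/2}\tau$.

**Assumption 2.** $w=n^{-\beta+o(1)}$ for some $\beta\in(0,1)$, and either $nw^2\to\infty$ (case $+$) or $nw^2\to0$ (case $-$).

The second requirement is automatic unless $\beta=1/2$. Put
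$$N=|\log(nw^2)|,\qquad b=\frac{\beta}{|1-2\beta|}\in(0,\infty].$$
Then $N\to\infty$ and $N^{-1}\log(1/w)\to b$. In case $-$ we have $b>1$. Upper and lower signs below refer to the two cases.

For $z=x+iy$ define
$$\psi_b(x)=\sup_{t\in\mathbb R}\Big\{\min\Big(\frac{t^2}4,\frac b2\Big)-\frac{(t-x)^2}2\Big\},\qquad \Psi_b^\pm(z)=\pm\frac12+\frac{y^2}2+\psi_b(x).$$
Explicitly, $\psi_b(x)=x^2/2$ for $|x|\le\sqrt{b/2}$, and $\psi_b(x)=b/2-(\sqrt{2b}-|x|)_+^2/2$ otherwise.

Call a subharmonic function on $\mathbb C$ *admissible* if it is at most $\Psi_b^\pm$ everywhere and at most $0$ on $\mathbb R$. Lemma 2 shows that there is a largest admissible function $U_b^\pm$. Set
$$\sigma_b=\lim_{y\downarrow0}\frac{U_b^+(iy)}y,\qquad r_b=\inf\{x>0:U_b^-(x)=0\},\qquad \gamma(\beta)=\begin{cases}\sigma_b^2,&\beta\le1/2,\\ r_b^2,&\beta\ge1/2.\end{cases}$$

**Proposition 1.** *Both definitions give $\gamma(1/2)=4/\pi$. The function $\gamma$ is non-decreasing on $(0,1)$ and continuous at $1/2$. It tends to $1$ as $\beta\downarrow0$ and to $2$ as $\beta\uparrow1$.*

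We write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a prior $Q$, let $m_Q=Q*\phi$ be the marginal density, $T_Q(x)=x+m_Q'(x)/m_Q(x)$ the posterior mean, and $\mathbb P_Q$ the law of $\mathbf X=(X_1,\dots,X_n)$. When $Q=G_\tau$ we use the subscript $\tau$. The set of all priors (1), with $F$ arbitrary, is $\mathcal Q(p)$. It increases with $p$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 3 A Sharp Threshold for Equivalence of the Two Models

Define
$$p^*=\begin{cases}\Gamma(1-a)^2\,w\,\big(\gamma(\beta)N/16\big)^{a}&\text{in case }+,\\[2pt] w\,\big(\gamma(\beta)N\big)^{-a}&\text{in case }-.\end{cases} \tag{3}$$

**Theorem 1.** *Let $0<a<1$, let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$.*

*(i) If $p=(1-\varepsilon)p^*$, there are events $\mathcal A_n$, determined by $\mathbf X$, such that*
$$\mathbb P_\tau(\mathcal A_n)\to1,\qquad \sup_{Q\in\mathcal Q(p)}\mathbb P_Q(\mathcal A_n)\to0,\qquad \sup_{\boldsymbol\theta\in\ell_0[np]}\mathbb P_{\boldsymbol\theta}(\mathcal A_n)\to0 .$$

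*(ii) If $p=(1+\varepsilon)p^*$, there are priors $Q_n=(1-p)\delta_{\{0\}}+pF_n$, with $F_n$ symmetric and absolutely continuous, such that*
$$\|\mathbb P_{Q_n}-\mathbb P_\tau\|_{TV}\to0 .$$

Since $np^*\to\infty$, the number of non-zero means under $Q_n$ is $(1+o_P(1))np$. So $np^*$ is also the sharp threshold in $q$ for distinguishing the one-group model from $\ell_0[q]$.

The two formulas in (3) describe different mechanisms. In case $-$, $p^*$ is asymptotically the prior probability that $|\theta_i|>\sqrt{\gamma N}$, so only large means count. In case $+$, it has the order of the probability that $|\theta_i|>N^{-1/2}$. Means far below the noise level then count, because their combined effect on the data is visible.

Substitution in (3) gives the following.

**Corollary 1.** *For the horseshoe,*
$$p^*=\tau\sqrt{\frac{\gamma(\beta)N}{2\pi}}\ \text{ in case }+,\qquad p^*=\tau\sqrt{\frac{8}{\pi^3\gamma(\beta)N}}\ \text{ in case }-.$$
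*In particular, when $\beta=1/2$,*
$$p^*\sim\frac{\sqrt2}{\pi}\,\tau\,|\log(n\tau^2)|^{\pm1/2}.$$

Consider the calibrations of Ghosh and Chakrabarti (2017), with $q=n^{1-\beta}$ and $\beta\ne1/2$. If $\tau=q/n$, then $np^*/q\asymp(\log n)^{\pm1/2}$. For $\beta<1/2$, data from *any* vector in $\ell_0[q]$ refute the prior, although its posterior mean is asymptotically minimax over that set. For $\beta>1/2$, the prior is equivalent to a two-groups model with only $o(q)$ signals. The choice $\tau=(q/n)\sqrt{\log(n/q)}$ gives $np^*\asymp q$ when $\beta>1/2$, but $np^*\asymp q\log n$ when $\beta<1/2$.

The restriction on $a$ cannot simply be removed.

**Theorem 2.** *Let $a>1$, let Assumption 1 hold, and let $\tau=n^{-\xi}$ with $1/(4\min(a,2))<\xi<1/4$. The conclusion of Theorem 1(i) holds if $p/(\sqrt n\,\tau^4)\to0$. That of Theorem 1(ii) holds if $p/(\sqrt n\,\tau^4)\to\infty$.*

Here $w$ is polynomially smaller than $n^{-1/2}$, while the effective sparsity is polynomially larger.

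### 3.1 A Comparison with Earlier Work

The closest work is that of McCullagh and Polson (2018). They show that sparse families with the same rate and exceedance measure have marginal densities that agree to first order in the rate. Their approximation concerns one observation and has error $o(w)$. This is too coarse for $n$ observations when $nw\to\infty$. Moreover, the exceedance measure of (2) has infinite mass, so it singles out no value of $p$. Theorem 1 gives equivalence of the whole sample and finds the least $p$ that permits it.

Piironen and Vehtari (2017) measure the sparsity of the horseshoe by the sum of the weights $\lambda_i^2\tau^2/(1+\lambda_i^2\tau^2)$, whose prior mean is $n\tau/(1+\tau)$. By Corollary 1, this differs from $np^*$ by an unbounded factor in both cases.

Part (i) of Theorem 1 is a problem of one-sided inference (Donoho 1988). Carpentier and Verzelen (2019) found the minimax separation rates for testing $\ell_0[q]$, up to constants. Their lower bounds use specially built alternatives, so they do not match a prescribed prior. Their Fourier statistic, which follows Jin (2008), uses frequencies up to about $\sqrt N$. This corresponds to $\gamma=1$.

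For $1/2<\beta\le3/4$, the detection boundary (Donoho and Jin 2004) and the two-point theory of Cai et al. (2007) would also suggest $\gamma=1$. The estimator of Meinshausen and Rice (2006) corresponds to $\gamma=2$. Proposition 1 shows that neither value is correct near $\beta=1/2$.

**Remark 1.** Several tools are borrowed. Constructing indistinguishable priors by duality follows Lepski et al. (1999). Passing from subharmonic to entire functions by $\bar\partial$-estimates is Hörmander's method. Lemma 3 is an extremal problem of the type studied by Holt and Vaaler (1996), and its constant corresponds to the bound for locally defined power-law correlations in Gneiting (2000). We prove the version we need.

## 4 Excess Risk over the Two-Groups Bayes Oracle

Now suppose that the means come from a two-groups prior $Q$ and are estimated by $T_\tau$. The excess over the risk of the Bayes Oracle is
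$$\mathcal R_n(Q)=\mathbb E_Q\|T_\tau(\mathbf X)-\boldsymbol\theta\|^2-\mathbb E_Q\|T_Q(\mathbf X)-\boldsymbol\theta\|^2=n\int(T_\tau-T_Q)^2m_Q .$$
This is a total over all $n$ coordinates, with no normalization.

**Theorem 3.** *Assume the conditions of Theorem 1.*

*(i) If $p=(1-\varepsilon)p^*$, then $\inf_{Q\in\mathcal Q(p)}\mathcal R_n(Q)\ge e^{\eta N}$ for some $\eta>0$ and all large $n$.*

*(ii) If $p=(1+\varepsilon)p^*$, the priors in Theorem 1(ii) can be chosen so that*
$$\mathcal R_n(Q_n)\to0,\qquad \sup_{\boldsymbol\theta\in\ell_0[np]}\mathbb E_{\boldsymbol\theta}\|T_\tau(\mathbf X)-T_{Q_n}(\mathbf X)\|^2\to0 .$$

For $\beta\ne1/2$, the smallest excess risk therefore drops from at least a power of $n$ to $o(1)$ as $p$ crosses $p^*$. Above the threshold, the two estimators are asymptotically the same vector, which is much stronger than having a ratio of risks tending to one.

## 5 Discussion

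A heavy tailed one-group prior is statistically equivalent to a two-groups prior. The least proportion of signals needed is the same whether one compares the laws of the data or the Bayes estimates. It depends on $n$ as well as $\tau$, because a larger sample reveals smaller means.

Some questions remain. We have a closed form for $\gamma$ only at $\beta=1/2$. Elsewhere it is determined by the obstacle problem, and Proposition 1 locates the horseshoe's $p^*$ within a factor $1.13$ in case $+$ and $1.26$ in case $-$. The slab $F_n$ is obtained from a convex feasibility problem and is not explicit. We have not treated the window $nw^2\asymp1$, the index $a=1$, all ranges of $\tau$ for $a>1$, or a hyperprior on $\tau$.

## 6 Proofs

We use elementary potential theory as in Ransford (1995), together with the following standard facts. Here $P[\cdot]$ is the Poisson integral for the upper half-plane.

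**(F1)** Let $u$ be subharmonic near $\{|z|\le R,\ y\ge0\}$, with $u\le B$ on the semicircle for some $B\ge0$. Comparison of harmonic measures gives
$$u(z)\le CBy/R+P[u_+1_{[-R,R]}](z),\qquad |z|\le R/2,\ y>0 .$$

**(F2)** (Hörmander 1983, Theorem 4.1.9.) Let $u_n$ be subharmonic on $\mathbb C$ and locally uniformly bounded above. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{loc}$ to a subharmonic $u$. In the latter case, if $u\le U$ with $U$ continuous, then $u_n\le U+o(1)$ locally uniformly along the subsequence.

**(F3)** (Hörmander 1990, Lemma 4.4.1, with the regularization used for Theorem 4.4.2.) Let $\varphi=W+cy^2$, with $W$ subharmonic on $\mathbb C$ and $c>0$. If $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\varphi}\le(4/c)\int|g|^2e^{-\varphi}$.

**(F4)** (Boas 1954, Theorems 7.5.1 and 6.2.4.) An entire function of exponential type at most $2$ that is bounded and non-negative on $\mathbb R$ equals $|f|^2$ on $\mathbb R$, where $f$ is entire and $|f(z)|\le Ce^{|y|}$.

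Except in the proof of Theorem 2, the assumptions of Theorem 1 are in force and $n$ is large. Put
$$\nu(dt)=a|t|^{-1-2a}dt,\qquad \bar m=\max(\phi,w).$$
Note that $cw/N\le p^*\le CwN$.

**Lemma 1.** *The density of $G_\tau$ is $aw|\theta|^{-1-2a}\tilde L(|\theta|/\tau)$, where $\tilde L$ is bounded and tends to $1$ at infinity. Moreover,*
$$\int(1\wedge\theta^2)\,dG_\tau\le Cw,\qquad |m_\tau-\phi|\le Cw,\qquad m_\tau(x)\ge c(1+|x|)^{-3}\bar m(x).$$

*Proof.* Substituting $\lambda^2=\theta^2/(2u\tau^2)$ in the scale mixture gives the density
$$K2^a\pi^{-1/2}\tau^{2a}|\theta|^{-1-2a}\int_0^\infty u^{a-1/2}e^{-u}L\Big(\frac{\theta^2}{2u\tau^2}\Big)du .$$
The first claim follows by dominated convergence, and it implies the first inequality. The second inequality follows from the first, the symmetry of $G_\tau$, and the boundedness of $\phi$ and $\phi''$. For the third, symmetry gives $m_\tau\ge e^{-1/2}G_\tau([-1,1])\,\phi$. Also $m_\tau(x)\ge\phi(2)\,G_\tau([|x|+1,|x|+2])$. ∎

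For the scale $\rho=N^{\mp1/2}$ we have $\tau/\rho\to0$. Hence
$$\int f(\theta/\rho)\,dG_\tau(\theta)=wN^{\pm a}\int f\,d\nu_n, \tag{4}$$
where $d\nu_n/d\nu$ is uniformly bounded and tends to $1$ uniformly outside each neighbourhood of $0$.

**Lemma 2.** *The largest admissible function $U=U_b^\pm$ exists. Writing $\Psi=\Psi_b^\pm$, it has the following properties.*

*(a) $U$ is even in $x$ and in $y$, non-decreasing in $|x|$ and in $|y|$, and at least $(y^2-1)/2$.*

*(b) $U$ is harmonic near every point where $U<\Psi$, unless that point is a real zero of $U$.*

*(c) If $b<\infty$, then $U$ is continuous, and $U\le\sqrt{1+b}\,|y|$ for $|y|\le1$.*

*(d) In case $+$, $U=|\operatorname{Im}A|$ near $0$, where $A$ is odd, holomorphic and real on $\mathbb R$, and $A'(0)=\sigma_b\ge1$. In case $-$, $0<r_b\le\sqrt2$, $U<0$ on $(-r_b,r_b)$, and $U\ge0$ wherever $|x|\ge r_b$.*

*Proof.* The function $(y^2-1)/2$ is admissible. By (F1), all admissible functions are at most $C_R|y|$ on $|z|\le R$. The upper semicontinuous regularization of their supremum is therefore admissible. So $U$ exists, and it inherits the symmetries of $\Psi$.

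Let $d>0$. On the line $x=d/2$ we have $U(z-d)=U(z)$. Replacing $U$ by $\max\{U(z),U(z-d)\}$ on $x>d/2$ thus gives a subharmonic function. It is admissible because $|x-d|\le|x|$ there. Maximality gives $U(z-d)\le U(z)$ for $x>d/2$. The same argument with $z-id$ on $y>d/2$ completes (a).

Near a point as in (b), the Poisson modification of $U$ on a small disc is admissible. It therefore equals $U$.

For (c), put $y_0=\sqrt{1+b}$. The function $U-y_0y$ is bounded above on $0\le y\le y_0$ and non-positive on both edges, hence on the strip. For continuity, let $0<s<1$ and $|h|\le1$. The function
$$U(s\,\cdot+h)-C|h|-|h|^2/(1-s^2)$$
is admissible. This follows from the strip bound, the Lipschitz property and monotonicity of $\psi_b$, and $(sy+t)^2\le y^2+t^2/(1-s^2)$. Take $s=1-|z-z'|$ and $h=z-sz'$, and evaluate at $z'$. This gives $U(z')\ge U(z)-C(1+|z'|)^2|z-z'|$ for nearby $z,z'$.

In case $+$, $|y|$ is admissible, so $|y|\le U\le C|y|$ near $0$. Then (b), Schwarz reflection and evenness in $x$ give $A$. In case $-$, the function $y^2/2-(\sqrt2-|x|)_+^2/2$ is admissible, as is seen by taking $|t|=\max(|x|,\sqrt2)$ in the definition of $\psi_b$. So $r_b\le\sqrt2$. Also $r_b>0$, since $\Psi(0)<0$. The rest follows from (a) and upper semicontinuity. ∎

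**Proof of Proposition 1.** Since $U_b^\pm$ increases with $b$, $\sigma_b$ is non-decreasing and $r_b$ is non-increasing in $b$. Lemma 2 gives $1\le\sigma_b^2\le1+b$. Also $\Psi_b^-(r_b)\ge0$, while $\Psi_1^-<0$ on $[0,\sqrt2)$. So $r_b\to\sqrt2$ as $b\downarrow1$. With $c_*=2/\sqrt\pi$, it remains to show that $\sigma_b$ and $r_b$ equal $c_*$ at $b=\infty$ and tend to $c_*$ as $b\to\infty$.

*A candidate for $b=\infty$.* Here $\Psi=(|z|^2\pm1)/2$. On the first quadrant, let $B(z)=\sqrt{\mp c_*^2-z^2}$, taking values in the fourth quadrant. Let $\Omega=\{x^2-y^2>\mp c_*^2/2\}$. On the hyperbola bounding $\Omega$ we have $B=\bar z=\Psi_x-i\Psi_y$. So there is a $C^1$ function $U^\circ$ on the quadrant that equals $\Psi$ outside $\Omega$ and satisfies $U_x^\circ-iU_y^\circ=B$ in $\Omega$.

Extend $U^\circ$ evenly in $x$ and $y$. It is subharmonic, because in the quadrant its Laplacian is $0$ or $2$ and $U_x^\circ,U_y^\circ\ge0$. In $\Omega$, $B^2-\bar z^2$ is a negative real number, so
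$$(U^\circ-\Psi)_y=-\operatorname{Im}\frac{B^2-\bar z^2}{B+\bar z}\ge0$$
in the first quadrant. Moving upwards to the hyperbola shows that $U^\circ\le\Psi$.

Integrating along the axis from the vertex of the hyperbola gives
$$U^\circ(0)=\frac12-\frac{\pi c_*^2}8=0\ \text{ in case }+,\qquad U^\circ(c_*)=-\frac12+\frac{\pi c_*^2}8=0\ \text{ in case }-.$$
On the real axis, $U^\circ$ is constant wherever $B$ is imaginary. So in case $+$, $U^\circ$ vanishes on $\mathbb R$ and has upward slope $c_*$ at $0$. In case $-$, it is negative on $(-c_*,c_*)$ and zero on the rest of $\mathbb R$. Thus $U^\circ$ is admissible. By construction it also has properties (a) and (b) of Lemma 2.

*A Liouville argument.* Suppose that $D$ is subharmonic on $\mathbb C$ and
$$0\le D\le1+x^2/2,\qquad D\le1\text{ on }\mathbb R,\qquad D(0)=0. \tag{5}$$
The function $D-1-\frac12xy\tan\delta$ is non-positive on the boundary of the sector $0<\arg z<\pi/2-\delta$ and grows at most quadratically. By Phragmén–Lindelöf it is non-positive inside. Let $\delta\to0$ and repeat in each quadrant. Then $D\le1$, so $D$ is constant and hence zero.

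Apply this to $D=U_\infty-U^\circ$. It satisfies (5). It is subharmonic, since it is non-negative and upper semicontinuous, and $U^\circ$ is harmonic near each point where $D>0$. Hence $U_\infty=U^\circ$ and $\sigma_\infty=r_\infty=c_*$.

*Convergence.* Similarly, $U_\infty-U_b$ is subharmonic on $|x|<\sqrt{b/2}$, where the two obstacles agree. Its decreasing limit satisfies (5) and so vanishes. By Dini's theorem, $U_b\to U_\infty$ locally uniformly.

In case $+$, the odd reflections of the $U_b$ are harmonic on one fixed disc about $0$. Hence $\sigma_b\to c_*$. In case $-$, suppose that $c_*<x_1<\lim r_b$. By Lemma 2(b), $U_b$ is harmonic on a fixed disc about $x_1$ for all large $b$, and therefore so is $U_\infty$. This is impossible, because $\partial_yU^\circ$ jumps across the real axis at $x_1$. ∎

Let $j(z)=\Gamma(1-a)(z/2)^aJ_{-a}(z)$, where $J_\mu$ is the Bessel function. It is even and entire, with $j(0)=1$ and $|j(z)|\le C(1+|z|)^{a-1/2}e^{|y|}$. For $a=1/2$ it is $\cos z$. The facts on Bessel functions used below are in Watson (1944).

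**Lemma 3.** *Let $k$ be even, entire and non-negative on $\mathbb R$, with $k(0)=1$ and $|k(z)|\le C(1+|z|)^3e^{\sigma|y|}$. Then*
$$\int(1-k)\,d\nu\le\Gamma(1-a)^2(\sigma/4)^{2a},$$
*with equality for $k(z)=j(\sigma z/2)^2$.*

*Proof.* Put $j_\mu(x)=\Gamma(1+\mu)(x/2)^{-\mu}J_\mu(x)$. For $\mu>0$, the identity $\int_0^\infty J_\mu^2\,dx/x=1/(2\mu)$ reads
$$\int_0^1(j_\mu^2-1)x^{2\mu-1}dx+\frac1{2\mu}+\int_1^\infty j_\mu^2x^{2\mu-1}dx=\frac{4^\mu\Gamma(1+\mu)^2}{2\mu}.$$
Both sides are meromorphic in $\operatorname{Re}\mu>-1$. At $\mu=-a$ we obtain $\int(1-j^2)\,d\nu=4^{-a}\Gamma(1-a)^2$. Scaling gives the equality case.

Multiplying $k$ by $(\sin\delta z/\delta z)^6$ can only increase $\int(1-k)\,d\nu$. It makes $k$ bounded on $\mathbb R$ and adds $6\delta$ to $\sigma$. Since $\delta$ is arbitrary, after scaling we may assume that $k$ is bounded on $\mathbb R$ and $\sigma=2$.

Write $k=|f|^2$ by (F4), with $f(0)=1$. Replace $f$ by the even part of $\frac12\{f(z)+\overline{f(\bar z)}\}$. Then on $\mathbb R$,
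$$k\ge f^2\ge j^2+2j(f-j).$$
It suffices to show that $\int j(f-j)\,d\nu=0$.

Integrate $(f-j)(z)\,z^{-1-a}H^{(1)}_{-a}(z)$ around an upper half-annulus, where $H^{(1)}$ is the first Hankel function. The integrand is $O(|z|^{1-2a})$ at zero and $O(|z|^{-3/2})$ at infinity. So both arcs contribute nothing in the limit. At $z=xe^{i\pi}$ we have $z^{-1-a}H^{(1)}_{-a}(z)=x^{-1-a}H^{(2)}_{-a}(x)$. Since $H^{(1)}+H^{(2)}=2J$, we get $\int_0^\infty(f-j)\,x^{-1-a}J_{-a}\,dx=0$, as required. ∎

The next lemma supplies the statistic behind part (i) of Theorems 1 and 3.

**Lemma 4.** *Given $\varepsilon\in(0,1)$, there are $\eta,\delta>0$ and real functions $h=h_n$ such that $k(\theta)=\int h(x)\phi(x-\theta)\,dx$ satisfies*
$$\sup_{\theta\in\mathbb R}\{k(\theta)-k(0)\}\le1+o(1),\qquad \int\{k-k(0)\}\,dG_\tau\ge(1-\varepsilon/2)p^*, \tag{6}$$
$$h(x)^2\,\bar m(x)\le nw^2e^{-2\eta N-\delta x^2/N}. \tag{7}$$
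*Moreover, $k(0)\to-1$ in case $+$, and $|k(0)|\le e^{-\eta N}$ in case $-$.*

*Proof.* Let $b'=b$ if $b<\infty$. Otherwise let $b'$ be large and finite. In either case $we^{b'N}\le e^{o(N)}$. Fix $s\in(0,1)$, and put $\alpha=(1-s^2)/6$, $\Psi=\Psi_{b'}^\pm$ and $V(z)=U_{b'}^\pm(sz)$. Then $V+3\alpha y^2\le\Psi$.

*Step 1: an almost holomorphic function.* We construct a smooth even function $f$, holomorphic on a fixed disc about $0$, with $f(\bar z)=\overline{f(z)}$. Its derivative $\bar\partial f$ will be supported in a fixed vertical strip, and for some $\eta_0>0$,
$$|f|\le e^{N(\Psi-\alpha y^2-\eta_0)},\qquad |\bar\partial f|\le e^{N(V+\alpha y^2-\eta_0)}. \tag{8}$$
Let $d>0$ be small. The cut-offs $\chi$ below are smooth and take values in $[0,1]$.

In case $+$, let $\chi$ be radial, equal to $1$ on $|z|\le d/2$ and $0$ on $|z|\ge d$. With $A$ from Lemma 2(d), set
$$f(z)=-\chi(z)\,j\big(NA(sz)/2\big)^2e^{-\alpha Nz^2/2}.$$
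The factor multiplying $\chi$ has modulus at most $CN\exp\{N(V+\alpha y^2-\alpha|z|^2/2)\}$. For small $d$ we have $V+2\alpha y^2\le1/4\le\Psi-1/4$ on $|z|\le d$. This gives (8).

In case $-$, put $r=r_{b'}/s$. Let $\chi(x)$ be $0$ for $x\le r$ and $1$ for $x\ge r+d$. Set
$$f(z)=f_0(z)+f_0(-z),\qquad f_0(z)=\chi(x)\,\Phi\big(\sqrt{2\alpha N}\,(z-r-2d)\big).$$
We use the bound $|\Phi(u+iv)|\le e^{v^2/2}\Phi(u)$. We have $\Psi(r)>0$, since $\Psi(r_{b'})\ge0$ and $\psi_{b'}$ increases strictly until it reaches $b'/2>1/2$. This gives the first bound in (8). On the support of $\bar\partial f$ we have $V\ge0$ and $|\bar\partial f|\le Ce^{\alpha N(y^2-d^2)}$. This gives the second.

*Step 2: correction.* Apply (F3) with $\varphi=2N(V+2\alpha y^2)$. We obtain $v$ such that $f-v$ is entire and $\int|v|^2e^{-\varphi}\le Ce^{-2\eta_0N}$. On the disc $\Delta$ of radius $\rho$ about $z$, the Cauchy–Pompeiu formula gives
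$$|v(z)|\le C_\rho\Big(\|v\|_{L^2(\Delta)}+\sup_\Delta|\bar\partial v|\Big)\le C_\rho\exp\Big\{N\Big(\sup_\Delta(V+2\alpha y^2)-\eta_0\Big)\Big\}.$$
The last supremum is at most $\Psi(z)-\alpha y^2/2+C\rho$. When $|y|\le\rho$, it is also at most $C\rho$, by Lemma 2(c). Fixing $\rho$ small, we get
$$|v|\le e^{N(\Psi-\alpha y^2/2-\eta_0/2)}\ \text{ on }\mathbb C,\qquad |v|\le e^{-\eta_0N/2}\ \text{ on }|y|\le\rho .$$
Averaging over the symmetries of $f$ preserves these bounds. So we may take $v$ even and real on $\mathbb R$.

For small $\delta>0$, define the entire function $k$ by
$$k(\sqrt Nz)=(f-v)(z)\,e^{-2\delta z^2}.$$
The claims about $k(0)$ are immediate. Since $v$ is even and holomorphic near $0$, for real $x$ we have
$$k(\sqrt Nx)-k(0)=f(x)e^{-2\delta x^2}-f(0)+O\big(e^{-\eta_0N/2}(1\wedge x^2)\big). \tag{9}$$
The main term is at most $1$, which proves the first part of (6). By Lemma 1, the error term contributes $o(p^*)$ to the integral in (6).

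In case $+$, put $x=t/N$. The main term tends to $1-j(s\sigma_{b'}t/2)^2$. Its modulus is at most $Ct^2$ for $|t|\le1$, and at most $C(1+|t|^{2a-1})$ otherwise. By (4), dominated convergence and Lemma 3, the integral in (6) equals
$$wN^a\big\{\Gamma(1-a)^2(s\sigma_{b'}/4)^{2a}+o(1)\big\}.$$
In case $-$, dominated convergence shows that it equals
$$wN^{-a}\Big\{\int_{|x|>r+2d}e^{-2\delta x^2}d\nu+o(1)\Big\}.$$
Take $s$ near $1$ and $d,\delta$ small. If $b=\infty$, take $b'$ large and use Proposition 1. This proves (6).

*Step 3: an unbiased estimator of $k$.* Since $e^{\pm N/2}=w\sqrt n$, the bounds above give
$$|k(u+iy)|\le2w\sqrt n\exp\Big\{N\psi_{b'}\Big(\frac u{\sqrt N}\Big)+\Big(\frac12-\frac\alpha4\Big)y^2-\frac{\eta_0N}2-\frac{2\delta u^2}N\Big\}.$$
Define the real function $h(x)=\int k(x+iy)\phi(y)\,dy$. For independent standard normal $Z_1,Z_2$, the mean value property gives
$$\mathbb Eh(\theta+Z_1)=\mathbb Ek(\theta+Z_1+iZ_2)=k(\theta).$$
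The integrals converge absolutely because $\psi_{b'}$ is bounded.

Up to a constant factor, $h(x)$ is the integral of $k(\zeta)e^{(\zeta-x)^2/2}$ along $\operatorname{Re}\zeta=x$. Moving the line to $\operatorname{Re}\zeta=u$ gives
$$|h(x)|\le Cw\sqrt n\exp\Big\{N\psi_{b'}\Big(\frac u{\sqrt N}\Big)+\frac{(u-x)^2}2-\frac{\eta_0N}2-\frac{2\delta u^2}N\Big\}.$$
To bound $h^2\phi$, take $u=x/2$ and use $\psi_{b'}(t)\le t^2/2$. To bound $h^2w$, take $u=x$ and use $\psi_{b'}\le b'/2$. This gives (7) with $\eta=\eta_0/3$. ∎

For the opposite direction, we approximate $m_\tau$ in the norm
$$\|f\|_*=\sup_{x\in\mathbb R}\,(1+|x|)^5\sqrt{n/\bar m(x)}\,\big(|f(x)|+|f'(x)|\big).$$

**Lemma 5.** *Let $p=(1+\varepsilon)p^*$. For all large $n$ there is a prior $Q_n$ of the form (1), with a symmetric absolutely continuous slab, such that $\|m_{Q_n}-m_\tau\|_*<1/N$.*

*Proof.* Suppose that this fails along a subsequence. We pass to further subsequences without comment.

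*Step 1: duality.* Let $I=[-N,N]$ and $p'=p-G_\tau(I^c)$. Since $G_\tau(I^c)=O(wN^{-2a})$, we have $p'\sim p$. Consider the priors
$$Q=(1-p)\delta_{\{0\}}+\mu+G_\tau|_{I^c},$$
where $\mu\ge0$ is symmetric and absolutely continuous on $I$, with mass $p'$. Put $e_z=\frac12\{\phi(\cdot-z)+\phi(\cdot+z)\}-\phi$. This is an entire function of $z$ with values in the Banach space defined by $\|\cdot\|_*$. We have
$$m_\tau-m_Q=\int_Ie_\theta\,d(G_\tau-\mu)(\theta).$$

These differences form a convex set that misses the open ball of radius $1/N$. By the Hahn–Banach theorem, some real functional $\Lambda$ of norm one is at least $1/N$ on this set. Complexify $\Lambda$, and put $g_0(z)=\Lambda e_z$ and $M=\max_Ig_0\ge0$. Optimizing over $\mu$ gives
$$\int_Ig_0\,dG_\tau\ge p'M+1/N.$$
Hence $g=g_0/\{M+1/(Np')\}$ is even, entire and real on $\mathbb R$, and
$$g(0)=0,\qquad g\le1\text{ on }I,\qquad \int_Ig\,dG_\tau\ge p',\qquad |g(z)|\le CN^2w\|e_z\|_*. \tag{10}$$

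Let $b_n=N^{-1}\log(1/w)$. Writing the variable in the norm as $\sqrt Nt$ gives
$$w\|e_{\sqrt Nz}\|_*\le C_RN^3\exp\{N\Psi_{b_n}^\pm(z)\},\qquad |z|\le R.$$
Indeed, the polynomial factors are $O(N^3)$ for $|t|\le8R$. For larger $|t|$ they are absorbed by the exponential, since $t^2/4-(t-x)^2/2\le-t^2/8$. Therefore, locally uniformly,
$$N^{-1}\log|g(\sqrt Nz)|\le\Psi_b^\pm(z)+o(1). \tag{11}$$

*Step 2: improving (11).* Suppose that $S_n\ge1$ and, for every $R$,
$$\int_{-R}^R|g(\sqrt Nx)|\,dx\le C_RN^2S_n. \tag{12}$$
We claim that, locally uniformly,
$$u_n(z):=N^{-1}\log\big(|g(\sqrt Nz)|/S_n\big)\le U_b^\pm(z)+o(1). \tag{13}$$
Jensen's inequality gives $\int_{-R}^R(u_n)_+\,dx\to0$. By (11) and (F1), $u_n\le C_R|y|+o(1)/|y|$ on $|z|\le R/2$. Any subharmonic $L^1_{loc}$ limit is thus at most $\Psi_b^\pm$, and locally at most $C|y|$, almost everywhere. By the sub-mean inequality these bounds hold everywhere, so the limit is admissible. Now (F2) gives (13).

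*Step 3: case $-$.* Since $\Psi_b^-(0)=-1/2$, (11) and Schwarz's lemma give $|g(\theta)|\le e^{-N/5}\theta^2$ for $|\theta|\le1$. Thus $g_+\le1\wedge\theta^2$ on $I$. By (10) and Lemma 1,
$$\int_I|g|\,dG_\tau\le2\int_Ig_+\,dG_\tau\le Cw .$$
The density of $G_\tau$ is at least $c_RwN^{-3/2}$ on $1\le|\theta|\le R\sqrt N$. So (12) holds with $S_n=1$.

Fix $r<r_b$. By (13) and Lemma 2, $|g(\theta)|\le e^{-cN}(1\wedge\theta^2)$ for $|\theta|\le r\sqrt N$. Hence
$$p'\le Cwe^{-cN}+G_\tau(|\theta|>r\sqrt N)=(1+o(1))\,w(r^2N)^{-a}.$$
For $r$ close to $r_b$, this contradicts $p'\sim(1+\varepsilon)p^*$.

*Step 4: case $+$.* Let $I'=[-N^{3/2},N^{3/2}]$, and put
$$S_n=1+\int_{I'}\frac{|g(t/\sqrt N)|}{|t+i|^3}\,dt,\qquad H_n(z)=\frac{g(z/\sqrt N)}{S_n}.$$
Then (12) holds. Fix $\sigma>\sigma'>\sigma_b$. By Lemma 2(d), there is $d>0$ with $U_b^+\le\sigma'|y|$ on $|z|\le d$. By (13), $\log|H_n|-\sigma'|y|\le o(N)$ on $|z|\le dN$. So (F1), with $R=dN$, gives
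$$\log|H_n(z)|\le\sigma y+P[1_{I'}\log_+|H_n|](z),\qquad |z|\le dN/2,\ y>0.$$

The function $\omega=1_{I'}|H_n|/|t+i|^3$ has integral at most $1$, and
$$1_{I'}\log_+|H_n|\le3\log|t+i|+\sqrt\omega .$$
The Poisson integral is therefore at most $3\log|z+i|+(\pi y)^{-1/2}$. The lower half-plane is symmetric. Since $|y|^{-1/2}$ is locally integrable, the sub-mean inequality on unit discs yields
$$|H_n(z)|\le C(1+|z|)^3e^{\sigma|y|},\qquad |z|\le dN/4. \tag{14}$$
In particular, $|H_n(t)|\le Ct^2$ on $[-1,1]$.

We next show that $S_n$ is bounded. On $I'$ we have $(H_n)_+\le\min(Ct^2,1/S_n)$. If $S_n\to\infty$, then $\int_{I'}(H_n)_+\,d\nu_n\to0$. Since $\int_{I'}H_n\,d\nu_n>0$ by (10), it follows that $\int_{I'}|H_n|\,d\nu_n\to0$. Outside any neighbourhood of $0$, the density of $\nu_n$ is at least $c|t+i|^{-3}$. Near $0$ we have $|H_n|\le Ct^2$. Hence $\int\omega\to0$. But $\int\omega=1-1/S_n\to1$, a contradiction.

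By (14) and Montel's theorem, $g(z/\sqrt N)$ converges locally uniformly to $1-k(z)$, with $k$ as in Lemma 3. On $I'$ these functions are bounded above by $\min(Ct^2,1)$. So (4), (10) and Fatou's lemma give
$$\limsup\frac{p'}{wN^a}\le\int(1-k)\,d\nu\le\Gamma(1-a)^2(\sigma/4)^{2a}.$$
For $\sigma$ close to $\sigma_b$, this again contradicts $p'\sim(1+\varepsilon)p^*$. ∎

**Proof of Theorem 1.** Every $Q\in\mathcal Q(2p^*)$ satisfies
$$m_Q\le\phi+2p^*\le CN\bar m. \tag{15}$$
By Lemma 1, $m_\tau\le C\bar m$.

(i) With $h$ and $k$ from Lemma 4, let $S=\sum_i\{h(X_i)-k(0)\}$. By (6), the mean of $S$ is at least $(1-\varepsilon/2)np^*$ under $\mathbb P_\tau$. It is at most $(1-\varepsilon+o(1))np^*$ under $\mathbb P_Q$, uniformly over $Q\in\mathcal Q(p)$. By (7) and (15), its variance under all these laws is at most
$$CnN\int h^2\bar m\le CN^{3/2}e^{-2\eta N}(nw)^2=o\big((np^*)^2\big).$$
The same upper bounds hold under $\boldsymbol\theta\in\ell_0[np]$, because the empirical distribution of its coordinates belongs to $\mathcal Q(p)$. Take $\mathcal A_n=\{S>(1-3\varepsilon/4)np^*\}$ and apply Chebyshev's inequality.

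(ii) For $Q_n$ from Lemma 5, Lemma 1 gives
$$n\int\frac{(m_{Q_n}-m_\tau)^2}{m_\tau}\le\frac C{N^2}\int(1+|x|)^{-7}dx\to0 .$$
So the $\chi^2$ divergence between the product measures tends to zero, and hence so does their total variation distance. ∎

**Proof of Theorem 2.** Under $G_\tau$ write $\theta=\tau Y$. The absolute moments of $Y$ of order below $2a$ are finite. Put $v=\mathbb EY^2$ and $u(\theta)=1-\cos\theta$. The conditions on $\xi$ give
$$\int u\,dG_\tau\sim v\tau^2/2,\qquad \sqrt n\,\tau^2\to\infty,\qquad \int(1\wedge\theta^4)\,dG_\tau=o(n^{-1/2}). \tag{16}$$

First let $p=\sqrt n\,\tau^4/M_n^2$ with $M_n\to\infty$. Since $e^{l^2/2}\cos(lX_i)$ is unbiased for $\cos(l\theta_i)$, both $u$ and $u^2$ have bounded unbiased estimators. Their sample averages $\bar h_1,\bar h_2$ have variance $O(1/n)$. Let
$$\mathcal A_n=\{\bar h_1\ge v\tau^2/4,\ \ \bar h_2\le M_n/\sqrt n\}.$$
By (16), $\mathbb P_\tau(\mathcal A_n)\to1$. For $Q\in\mathcal Q(p)$, the Cauchy–Schwarz inequality gives $(\int u\,dQ)^2\le p\int u^2dQ$. So either $\int u\,dQ\le v\tau^2/8$ or $\int u^2dQ\ge cM_n^2/\sqrt n$. In both cases $\mathbb P_Q(\mathcal A_n)\to0$ uniformly, by Chebyshev's inequality. Empirical distributions handle $\ell_0[np]$ as before.

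Now let $p/(\sqrt n\,\tau^4)\to\infty$. By (16), $p'=p-G_\tau(|\theta|>1)\sim p$. Form $Q$ by keeping $G_\tau$ outside $[-1,1]$, placing mass $1-p$ at zero, and spreading mass $p'$ uniformly on $[-d,d]$. Choose $d$ so that $p'd^2/3=\int_{-1}^1\theta^2dG_\tau$. Then $d^2\asymp\tau^2/p\to0$.

The signed measure $Q-G_\tau$ is supported on $[-1,1]$, and its moments of orders $0$ to $3$ vanish. Its absolute fourth moment is $o(n^{-1/2})+O(\tau^4/p)=o(n^{-1/2})$. By Taylor's formula,
$$|m_Q(x)-m_\tau(x)|\le o(n^{-1/2})\sup_{|\theta|\le1}|\phi^{(4)}(x-\theta)|.$$
Since $m_\tau\ge c\phi$, it follows that $n\int(m_Q-m_\tau)^2/m_\tau\to0$. ∎

**Proof of Theorem 3.** (i) Take $h,k,\eta$ from Lemma 4. Suppose that, along a subsequence, some $Q\in\mathcal Q(p)$ has $\mathcal R_n(Q)\le e^{\eta N}$. Put $\varrho=\sqrt{m_Q/m_\tau}$ and $c_n=\varrho(0)^2$. By Lemma 1,
$$1-p\le c_n\le1+Cw .$$

Since $2\varrho'/\varrho=T_Q-T_\tau$, we have $4n\int\varrho'^2m_\tau=\mathcal R_n(Q)$. The density $m_\tau$ is a scale mixture of centred normals, so it decreases in $|x|$. The Cauchy–Schwarz inequality between $0$ and $x$ then gives
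$$\Big(\sqrt{m_Q(x)}-\sqrt{c_nm_\tau(x)}\Big)^2=\{\varrho(x)-\varrho(0)\}^2m_\tau(x)\le\frac{|x|e^{\eta N}}{4n}.$$
Combining this with (7) and (15),
$$\Big|\int h\,(m_Q-c_nm_\tau)\Big|\le Cw\sqrt N\,e^{-\eta N/2}\int|x|^{1/2}e^{-\delta x^2/(2N)}dx=o(p^*).$$
Therefore
$$\int\{k-k(0)\}\,dQ=c_n\int\{k-k(0)\}\,dG_\tau+(c_n-1)k(0)+o(p^*).$$

In case $+$, $(c_n-1)k(0)\ge-Cw$ and $w=o(p^*)$. In case $-$, $|(c_n-1)k(0)|\le Cwe^{-\eta N}=o(p^*)$. By (6), the right side is at least $(1-\varepsilon/2-o(1))p^*$, while the left side is at most $(1-\varepsilon+o(1))p^*$. This is a contradiction.

(ii) Let $f=m_{Q_n}-m_\tau$, with $Q_n$ from Lemma 5. By Lemma 1, $\sup|f|/m_\tau\le C/\sqrt{nw}\to0$. Also $|m_\tau'(x)/m_\tau(x)|\le|x|$, because every normal component of $m_\tau$ has variance at least one. Hence
$$|T_{Q_n}(x)-T_\tau(x)|=\frac{|f'-fm_\tau'/m_\tau|}{m_{Q_n}}(x)\le\frac{C}{N(1+|x|)\sqrt{n\bar m(x)}}.$$
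By (15), $n\int(T_{Q_n}-T_\tau)^2m_Q\le C/N$ for every $Q\in\mathcal Q(p)$. Taking $Q=Q_n$ gives the first claim. Taking $Q$ to be the empirical distribution of $\boldsymbol\theta\in\ell_0[np]$ gives the second. ∎
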